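\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nmin}{\underline{N}}
\newcommand{\bproof}{\noindent\textit{Proof. }}
\newcommand{\eproof}{\hfill $\blacksquare$\medskip}

\begin{document}

\title{The price of optimism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimistic initial model algorithm of Szita and L\H{o}rincz explores
because of one fictitious experience per state-action pair: a transition
to a state of value $M$. We ask how much real reward the agent gives up
for this fiction over her whole life. In a Markov decision process with
$n$ state-action pairs and discount $\gamma$, we show that as
$M\to\infty$ each suboptimal action costs at most
$n\bigl(1+\frac14\ln\frac1{1-\gamma}\bigr)M+o(M)$, whatever the gaps and
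the transition probabilities. The constant $\frac14$ is sharp. The
worst-case total loss per unit of optimism is quadratic in $n$ for a
fixed discount close to one, and exponential in $n$ when the discount is
unrestricted.
\end{abstract}

\section{Introduction}

Optimistic exploration works by telling the agent something false. In the
\emph{optimistic initial model} (OIM) algorithm of Szita and
L\H{o}rincz~\cite{SL}, the falsehood has an exact size. Each state-action
pair is credited with one transition, which never took place, to a
`garden of Eden' state of value $M$ (their $V_{\max}$). The rest of the
model is real data, and the agent is always greedy. Szita and L\H{o}rincz
need $M$ to be large, and they remark that it may be raised at will.

We study the exchange rate between this imaginary reward and the real
one. With a single state the rate is one: an action with gap $\Delta$ is
abandoned after about $M/\Delta$ trials, so it costs about $M$. With many
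states, the agent may also take a bad action in order to reach other
pairs, and she may do so again and again as their bonuses decay. It is
not clear that the rate is bounded in terms of the size of the problem.
We prove that it is, and find the sharp worst-case bound for one action.

Section~\ref{s:lit} discusses earlier work. Section~\ref{s:constr}
constructs a small environment in which optimism is very expensive.
Section~\ref{s:analysis} states the upper and lower bounds, whose proofs
are in the appendices, and Section~\ref{s:summary} summarizes. First we
fix the notation and make the question precise.

\subsection{Markov decision processes and OIM}

A Markov decision process (MDP) has a finite set $X$ of states and a
finite set $Z$ of state-action pairs, with at least one action in each
state. We put $n=|Z|$ and write $x(z)$ for the state of the pair $z$.
Playing $z$ gives a random reward in $[0,1]$ with mean $r(z)$, and a next
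state with law $P(z,\cdot)$. We write $Pf(z)=\sum_yP(z,y)f(y)$. The
discount is $\gamma\in(0,1)$ and the horizon is $H=1/(1-\gamma)$. With
$V^*$ and $Q^*$ the optimal value functions, the \emph{gap} of $z$ is
\[
  \Delta(z)=V^*(x(z))-Q^*(z).
\]
An MDP is \emph{communicating} if every state can be reached from every
other.

Let $z_t$ be the pair played in state $x_t$ at time $t$. Let $N_t(z)$ be
one plus the number of plays of $z$ before $t$; the extra count is the
fictitious transition. Let $\hat r_t(z)$ be the total reward of these
plays and $\hat P_t(z,y)$ the number of them that led to $y$, both
divided by $N_t(z)$. The sum of the two value functions kept by OIM
solves
\begin{equation}\label{e:oim}
  Q_t(z)=\frac{M}{N_t(z)}+\hat r_t(z)+\gamma\hat P_tV_t(z),
  \qquad V_t(x)=\max_aQ_t(x,a).
\end{equation}
We assume that dynamic programming is run to convergence at each step.
The agent plays an action maximizing $Q_t(x_t,\cdot)$, with ties broken
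by any rule that does not look into the future. We call $b_t=M/N_t$ the
\emph{bonus} vector.

\subsection{The price of optimism}

Playing $z$ instead of an optimal action forgoes $\Delta(z)$ in expected
discounted reward. The \emph{lifetime loss} is
\[
  L=\sum_{t=0}^\infty\Delta(z_t),
\]
and the \emph{price of optimism} in a given MDP, from a given start
state, is
\[
  \inf\bigl\{p:\ \Pr[L\le pM]\to1\text{ as }M\to\infty\bigr\}.
\]
This is the leading coefficient of the loss at high accuracy or high
confidence, since the value of $M$ prescribed in~\cite{SL} tends to
infinity in both cases. How large can the price be?

\section{Related literature}\label{s:lit}

We have not found this question in the literature. Three lines of work
come close to it.

\subsection{Inverse-count bonuses}

The theorem of~\cite{SL} counts the steps that are not
$\epsilon$-optimal. Its bound diverges as $\epsilon\to0$, and we do not
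use it. Kolter and Ng~\cite{KN} showed that a bonus of order $1/N$ gives
near-Bayesian exploration. Lee and Oh~\cite{LO} obtained minimax regret
in episodic MDPs, up to logarithms and a lower-order term, with such a
bonus. They charge exploration by adding up the bonuses, which gives a
term of order $nM\ln T$ after $T$ steps. This is the best earlier estimate
that we know, and over a lifetime it is infinite. Our upper bound does
not depend on $T$, and our lower bound shows that the logarithm cannot
simply be deleted. Logarithmic factors have recently been removed from
worst-case regret bounds~\cite{ZBZC,ZZFD}, for other algorithms and under
a different criterion.

\subsection{Gap-dependent bounds}

Simchowitz and Jamieson~\cite{SJ} bound the regret of optimistic
algorithms in terms of the gaps, and show that a term involving the
smallest gap is unavoidable; see also~\cite{DMMZ}. From their lower bound
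we borrow the device of placing many pairs behind one costly action. Our
bound on the number of plays of an action involves only its own gap. There
is no conflict, because we measure the loss in units of $M$ and take $M$
large compared with the inverse of every positive gap.

\subsection{The role of the discount}

Policy iteration is strongly polynomial for a fixed discount~\cite{Ye},
but can take exponentially many steps without discounting~\cite{Fe}. We
find a similar division for exploration. Small linear programs can
describe trade-offs at exponentially many scales. This underlies the
folding construction of Ben-Tal and Nemirovski~\cite{BN} and the winding
central paths of Allamigeon et al.~\cite{ABGJ}, and it was recently shown
for the linear programs of MDPs~\cite{SLC}. Our bisection gadget adapts
the idea of~\cite{BN,ABGJ}. The new point is that a learning agent pays
at every one of these scales. The fluid limits in our proofs are a
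standard tool of queueing theory~\cite{Dai}.

\section{Construction of the environment}\label{s:constr}

The agent commutes between a hub and a park full of state-action pairs.
Each failed attempt to enter the park must be paid for in tolls or in
waiting, and she chooses the mixture. The inputs are a large horizon $H$,
an even number $n$, and a number $m\ge1$ of gadgets.

\medskip
\textbf{Parameters.} Define $\lambda>0$ by $H=\lambda^2e^{4\lambda}$, so
that $\lambda\sim\frac14\ln H$. For $1\le i\le m$ and $j\ge0$, put
\begin{gather*}
  T_1=\lambda e^{2\lambda},\qquad T_2=\lambda e^{4\lambda}=H/\lambda,
  \qquad d=\lceil2\log_2\lambda\rceil+1,\\
  \lambda_j=2^{-j}\lambda,\qquad p_i=H^{-i},\qquad \delta_i=H^{-3i}.
\end{gather*}

\textbf{Rewards and actions.} The reward of an action is $1$ minus its
fee, and an action is free unless stated otherwise. Every state will have
a free action, so $V^*\equiv H$ and the gap of a pair equals its fee.
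Where we describe only one action, the state has two identical copies of
it.

\medskip
\textbf{Hub.} The hub has two copies of each of $m$ actions. Action $i$
has fee $f_i$, where $f_i=\delta_i$ for $i<m$ and $f_m=0$. With
probability $p_i$ it leads to a uniformly random state of the park.
Otherwise it leads to the state $u_d$ of gadget $i$.

\medskip
\textbf{Queues.} There is a short queue and a long queue. From them the
agent moves to the hub with probability $1/T_1$ and $1/T_2$,
respectively, and otherwise stays where she is.

\medskip
\textbf{Gadgets.} Gadget $i$ has the states $u_0,\dots,u_d$ and
$v_0,\dots,v_{d-1}$, and a toll booth.
\begin{itemize}
\item At $u_j$, $j\ge1$, the agent chooses whether to move to $u_{j-1}$
  or to $v_{j-1}$.
\item From $v_j$, $j\ge1$, she moves to each of $u_{j-1}$ and $v_{j-1}$
  with probability $1/(2\cosh\lambda_{j-1})$, and otherwise to the hub.
\item From $u_0$ she moves to the booth with probability
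  $e^{\lambda}/(2\cosh\lambda)$, and otherwise to the short queue. From
  $v_0$ these two probabilities are exchanged.
\item At the booth she either pays the toll $T_2\delta_i$ and moves to
  the hub, or moves to the long queue for free.
\end{itemize}

\textbf{Park.} The states above have $n_0=2m+4+4m(d+1)=O(m\ln\ln H)$
pairs. The remaining $n_1=n-n_0>0$ pairs belong to $n_1/2$ park states,
each of which leads to the hub.

\medskip
This MDP is communicating. For $m=1$, every state has two actions and the
toll is the only suboptimal pair.

\section{Analysis}\label{s:analysis}

We first describe the agent informally when $M$ is large, and then state
the results.

\subsection{The agent under strong optimism}

For a vector $b\ge0$ on $Z$, let $W_b$ be the optimal value function for
the true transitions and the rewards $b-\Delta$. It is the most that the
agent can gain by collecting bonuses and paying gaps. Define the
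\emph{slack}
\begin{equation}\label{e:slack}
  g_b(z)=W_b(x(z))-\bigl(b(z)-\Delta(z)+\gamma PW_b(z)\bigr)\ \ge0 .
\end{equation}
Both $W_b$ and $g_b$ are continuous in $b$. Also, $W_b$ is nondecreasing
in $b$, and it is nonnegative because the agent can use optimal actions
only. After $o(M)$ steps, OIM plays only pairs whose slack is $o(1)$.

\medskip
\textbf{Why the price is bounded.} The agent takes a bad action at $x$
only if the excursion that follows, up to her return to $x$, pays both
for the gap and for the time it takes. Collecting that much bonus uses it
up. Thus $W_{b_t}(x)$ must fall at a definite rate per play of the
action, and it cannot fall below zero.

\medskip
\textbf{Where $\frac14$ comes from.} In a gadget of
Section~\ref{s:constr}, the agent spends half of the park bonus on tolls
and half on waiting. The value of a time step is then proportional to the
square of the park bonus. This regime lasts while the value of time falls
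by a factor of nearly $H$, so the bonus falls by nearly $\sqrt H$. The
park pays out about $nM$ whenever its bonus falls by a factor $e$. The
tolls therefore add up to about $\frac12\cdot nM\cdot\frac12\ln H$.

\subsection{Bounds on the price}

Let $\Pi\le2^n$ be the number of deterministic stationary policies, and
put
\[
  \Gamma=\min\bigl\{1+\tfrac14\ln H,\ \Pi\bigr\}.
\]

\begin{thm}\label{t:upper}
For every MDP and start state, every pair $z$ with $\Delta(z)>0$ and
every $\epsilon>0$,
\[
  \Pr\bigl[\Delta(z)N_\infty(z)\le(n\Gamma+\epsilon)M\bigr]\to1
  \qquad\text{as }M\to\infty .
\]
In particular, the price of optimism is at most $n^2\Gamma$.
\end{thm}

\begin{thm}\label{t:lower}
For every $\epsilon>0$ there is a constant $C$ with the following
property. If $H\ge C$ and $n\ge Cm\ln\ln H$, then in the MDP of
Section~\ref{s:constr}
\[
  \Pr\bigl[L\ge(\tfrac14-\epsilon)\,mnM\ln H\bigr]\to1
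  \qquad\text{as }M\to\infty .
\]
\end{thm}

The proofs are given in Appendices~\ref{a:upper} and~\ref{a:lower}.

\begin{cor}
There are absolute constants $c,C>0$ such that the following hold for
even $n$.
\begin{enumerate}
\item The constant $\frac14$ in Theorem~\ref{t:upper} cannot be lowered,
  even for MDPs with two actions per state, one suboptimal pair and
  $O(\ln\ln H)$ states.
\item For $H\ge C$ and $n\ge C\ln\ln H$, the largest price over MDPs with
  $n$ pairs and horizon $H$ lies between
  \[
    c\,n^2\,\frac{\ln H}{\ln\ln H}\qquad\text{and}\qquad
    n^2\bigl(1+\tfrac14\ln H\bigr).
  \]
\item The largest price over all MDPs with $n$ pairs and all discounts is
  $2^{\Theta(n)}$.
\end{enumerate}
\end{cor}

\bproof
The upper bounds come from Theorem~\ref{t:upper}. In
Theorem~\ref{t:lower}, take $m=1$ for the first statement,
$m=\lfloor n/(C\ln\ln H)\rfloor$ for the second, and $m=1$ with
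$\ln H=e^{n/C}$ for the third.
\eproof

\begin{rem}
The proofs apply without change to an agent who uses the ordinary
empirical model and adds the bonus $M/N_t$ to the reward, with zero
reward estimates and zero transition rows at pairs not yet played.
\end{rem}

\section{Summary of the results}\label{s:summary}

The real cost of OIM's imaginary reward is bounded in terms of the number
of pairs alone, and only mildly depends on the horizon. One bad action
costs at most about $\frac14n\ln H$ per unit of optimism when $H$ is
large, and it can cost that much. So few states are needed for this that
the worst price is exponential in the size of the MDP.

The results have two limitations. They are asymptotic in $M$ for a fixed
MDP and assume exact planning; we give no bound on how large $M$ must be.
(The exponential example has doubly exponentially small probabilities and
gaps.) Also, for the total loss at a given horizon, a factor $\ln\ln H$
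remains between the upper and lower bounds.

\appendix

\section{Proof of the upper bound}\label{a:upper}

We put the runs for all $M$ on one probability space. Each pair has its
own i.i.d.\ list of outcomes (reward and next state), and its $j$th play
returns the $j$th entry. Almost surely, all listed transitions have
positive probability. By the strong law of large numbers, the following
also hold almost surely, uniformly in $M$. The norm $\|\cdot\|$ is the
maximum norm.

\begin{itemize}
\item[(L1)] For each $\epsilon>0$ there is $N^\epsilon\ge1$ such that
  $N_t(z)\ge N^\epsilon$ implies
  $|\hat r_t(z)-r(z)|+\|\hat P_t(z,\cdot)-P(z,\cdot)\|_1\le\epsilon$.
\item[(L2)] There is a function $\eta(t)\to0$ such that, for every $f$
  and every interval of times $J\subseteq[0,t]$,
  \[
    \Bigl|\sum_{s\in J}\bigl(f(x_s)-Pf(z_s)\bigr)\Bigr|
    \le\eta(t)\,t\,\|f\| .
  \]
\end{itemize}
For (L2), note that the number of transitions to $y$ among the first $j$
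entries for $z$ is $jP(z,y)+o(t)$, uniformly in $j\le t+1$. Replacing
$x_{s+1}$ by $x_s$ changes the sum by at most $2\|f\|$. The lemmas below
hold for every realization of the lists with these properties.

We also use a standard consequence of the contraction property. Suppose
that two substochastic models have rewards within $\epsilon_1$ and
transition rows within $\epsilon_2$ in $\ell_1$. Then their optimal state
and action values differ by at most
\begin{equation}\label{e:perturb}
  H(\epsilon_1+\epsilon_2\|V\|),
\end{equation}
where $V$ is the optimal value function of either one.

Let $X_t$ be the set of states reachable from $x_t$ in the true MDP,
including $x_t$. Let $Z_t$ be the set of pairs at these states, and
$\Nmin_t=\min_{z\in Z_t}N_t(z)$. The sets $X_t$ shrink, so $\Nmin_t$ is
nondecreasing. The first lemma says that no reachable pair is neglected
early on.

\begin{lem}\label{l:counts}
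There is $K<\infty$ such that $\Nmin_t\ge\min\{t,M\}/K$ for all $t$ and
$M$.
\end{lem}

\bproof
Constants may depend on the MDP and the lists, but not on $M$, $t$ or
$K$. We first show that
\begin{equation}\label{e:vlow}
  V_t(x_t)\ge cM/\Nmin_t
\end{equation}
for some $c>0$. Let $p$ be the least positive transition probability.
Take a path of at most $|X|$ pairs from $x_t$ to a pair with count
$\Nmin_t$. Stop it at its first pair with count below $N^{p/2}$, if there
is one. The last pair then has bonus at least $M/(N^{p/2}\Nmin_t)$, and
every earlier transition has estimated probability at least $p/2$. All
terms in \eqref{e:oim} are nonnegative, so \eqref{e:vlow} holds with
$c=(\gamma p/2)^{|X|}/N^{p/2}$.

Suppose that the lemma fails for some large $K$. Take an $M$ for which it
fails and the first such $t$, and let $k=\Nmin_t$. Then $k<t/K$, $k<M/K$
and $t>K$. For $t/2\le s<t$ we have $\Nmin_s\le k<M/K$, so the minimality
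of $t$ gives $\Nmin_s\ge s/K>k/2$. Rescale by putting $U_s=(k/M)V_s$ and
$\rho_s=k/N_s$. For these $s$,
\[
  \rho_s\le2\text{ on }Z_s,\qquad U_s\le3H\text{ on }X_s,\qquad
  U_s(x_s)\ge c .
\]

Fix $\epsilon>0$. Cut the interval $[t/2,t)$ whenever $X_s$ changes or
some $\rho_s(z)$, $z\in Z_s$, crosses a multiple of $\epsilon$. Also
remove every step at which a pair with count below $N^\epsilon$ is
played. As $\rho_s$ is monotone in $s$, the number of cuts and removals
is bounded in terms of $\epsilon$. So, for large $K$, one of the
remaining intervals $J$ has $|J|\ge t/C_\epsilon$.

During $J$, the rescaled rewards of the pairs in $Z_s$ vary by at most
$\epsilon+1/K$. Each transition row is either unchanged or stays within
$\epsilon$ of the true one. Let $U$ be $U_s$ at the first step of $J$,
set to zero outside $X_s$. By \eqref{e:perturb} and greediness, for
$s\in J$,
\begin{align*}
  U(x_s)&\ge c-C(\epsilon+1/K),\\
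  U(x_s)-\gamma PU(z_s)&\le\rho_s(z_s)+C(\epsilon+1/K),
\end{align*}
with $C$ independent of $\epsilon$. At most $nk/\epsilon$ steps have
$\rho_s(z_s)>\epsilon$, so
$\sum_{s\in J}\rho_s(z_s)\le\epsilon|J|+2nt/(\epsilon K)$. Averaging over
$J$ and using (L2), we get
\[
  (1-\gamma)c\le(2C+1)\Bigl(\epsilon+\frac1K\Bigr)
  +C_\epsilon\Bigl(\frac{2n}{\epsilon K}+3H\eta(t)\Bigr).
\]
Since $t>K$, this is false if we choose $\epsilon$ small and then $K$
large.
\eproof

The next lemma removes the estimated model from the problem.

\begin{lem}\label{l:greedy}
Fix $s\in(0,1]$. For all $t\ge sM$ we have $b_t\le K/s$ on $Z_t$, and
\[
  \sup_{t\ge sM}g_{b_t}(z_t)\to0\qquad\text{as }M\to\infty .
\]
\end{lem}

\bproof
By Lemma~\ref{l:counts}, all counts on $Z_t$ are at least $sM/K$. This
bounds the bonuses. By (L1) and \eqref{e:perturb}, it also shows that
$Q_t$ is within $o(1)$ on $Z_t$, uniformly in $t\ge sM$, of the optimal
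action values for transitions $P$ and rewards $r+b_t$. Since
$r(z)=V^*(x(z))-\gamma PV^*(z)-\Delta(z)$, these action values are
\[
  V^*(x(z))+W_{b_t}(x(z))-g_{b_t}(z).
\]
Every state has an action with zero slack, so a greedy action has slack
$o(1)$.
\eproof

Now fix a pair $z^*=(x,a)$ with gap $\Delta^*>0$. For the rest of this
appendix, vectors are restricted to the pairs reachable from $x$; this
can only lower $n$ and $\Pi$. Let $\mathcal E$ be the set of vectors
$e\ge0$ such that $e(z^*)=1$, $e(x,a')=0$ for $a'\ne a$, and
\begin{equation}\label{e:flow}
  \sum_{a'}e(y,a')=\gamma\sum_ze(z)P(z,y)\qquad\text{for all }y\ne x .
\end{equation}
These are the expected discounted visit counts of excursions from $x$
that begin with $z^*$. The following lemma contains the main estimate. Its
variable $u$ will be the number of plays of $z^*$, divided by $M$.

\begin{lem}\label{l:ode}
Let $b(u)\ge0$, $0\le u\le U$, be coordinatewise nonincreasing. Suppose
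that for almost every $u$ there is $e\in\mathcal E$ such that
\begin{itemize}
\item[(i)] $g_{b(u)}(z)=0$ whenever $e(z)>0$, and
\item[(ii)] $b_z'(u)\le-e(z)\,b_z(u)^2$ for all $z$.
\end{itemize}
Then $U\Delta^*\le n\Gamma$.
\end{lem}

\bproof
For $\bar e\in\mathcal E$, put
$\kappa(\bar e)=1-\gamma\sum_z\bar e(z)P(z,x)\le1$. By \eqref{e:flow},
every function $f$ satisfies
\begin{equation}\label{e:kappa}
  \sum_z\bar e(z)\bigl(f(x(z))-\gamma Pf(z)\bigr)=\kappa(\bar e)f(x).
\end{equation}
Taking $f=1$ gives $\kappa(\bar e)=\|\bar e\|_1/H$. Hence
$\kappa(\bar e)\in[1/H,1]$, and $\mathcal E$ is a bounded polytope.

The function $w(u)=W_{b(u)}(x)$ is nonnegative and nonincreasing. Fix
$u\in(0,U)$ at which $b$ and $w$ are differentiable and (i), (ii) hold.
Let $\bar e\in\mathcal E$ and $\alpha>0$ satisfy $\alpha\bar e\le e$, and
write $\kappa=\kappa(\bar e)$. By \eqref{e:slack} and \eqref{e:kappa},
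for every $\tilde u$,
\[
  \kappa w(\tilde u)-\ip{\bar e}{b(\tilde u)-\Delta}
  =\ip{\bar e}{g_{b(\tilde u)}}\ge0 .
\]
By (i), equality holds at $\tilde u=u$. So the left side vanishes there,
and so does its derivative. The first fact gives
$\ip{\bar e}{b}\ge\kappa w+\Delta^*$. The second, with (ii) and the
Cauchy--Schwarz inequality, gives
\[
  -\kappa w'=-\ip{\bar e}{b'}\ge\alpha\sum_z\bar e(z)^2b_z^2
  \ge\frac\alpha n\ip{\bar e}{b}^2
  \ge\frac\alpha n(\kappa w+\Delta^*)^2 .
\]
With $\varphi_\kappa(w)=\kappa/(\kappa w+\Delta^*)^2$, this reads
\begin{equation}\label{e:key}
  \alpha\le-n\,\varphi_\kappa(w)\,w' .
\end{equation}

Suppose that a continuous function $\varphi\ge0$ satisfies
$1\le-n\varphi(w)w'$ almost everywhere. Then
$U\le n\int_0^\infty\varphi$, because $u\mapsto\int_0^{w(u)}\varphi$ is
nonincreasing, and a monotone function changes by at least the integral
of its derivative. We use this in two ways.

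First take $\bar e=e$ and $\alpha=1$, and let
$\varphi=\max_{1/H\le\kappa\le1}\varphi_\kappa$. The maximum is attained
at the point of $[1/H,1]$ nearest to $\Delta^*/w$. Therefore
\begin{align*}
  \int_0^\infty\varphi
  &=\int_0^{\Delta^*}\frac{dw}{(w+\Delta^*)^2}
   +\int_{\Delta^*}^{H\Delta^*}\frac{dw}{4\Delta^*w}
   +\int_{H\Delta^*}^\infty\frac{H\,dw}{(w+H\Delta^*)^2}\\
  &=\frac1{\Delta^*}\Bigl(\frac12+\frac{\ln H}4+\frac12\Bigr).
\end{align*}

Second, write $e=\sum_j\alpha_je_j$ as a convex combination of the
vertices of $\mathcal E$. As for any discounted flow polytope, a vertex
uses at most one action in each state \cite[Section~6.9]{Pu}. A
deterministic policy determines at most one solution of \eqref{e:flow},
so there are at most $\Pi$ vertices. Summing \eqref{e:key} over those
with $\alpha_j>0$ shows that we may take
$\varphi=\sum_j\varphi_{\kappa(e_j)}$, the sum running over all vertices.
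Each term has integral $1/\Delta^*$.
\eproof

\noindent\textit{Proof of Theorem~\ref{t:upper}. }
Fix $s\in(0,1]$ and $U>n\Gamma/\Delta^*$. Let $t_1<t_2<\cdots$ be the
times $t\ge sM$ at which $z^*$ is played. It suffices to show that the
probability that $t_{\lfloor UM\rfloor+1}$ exists tends to zero, since
otherwise $N_\infty(z^*)\le(s+U)M+2$, and $s$ is arbitrary.

Excursion $i$ runs from $t_i$ to the step before the next visit to $x$.
Put $\omega_t=\gamma^{t-t_i}$ if $t$ belongs to an excursion $i\le UM$,
and $\omega_t=0$ otherwise. Let $E_I(z)$ be the sum of
$\omega_t\mathbf 1\{z_t=z\}$ over the first $I$ excursions. For $y\ne x$,
the process
\[
  \xi_T(y)=\sum_{t<T}\gamma\omega_t
  \bigl(\mathbf 1\{x_{t+1}=y\}-P(z_t,y)\bigr)
\]
is a martingale, and $\sum_t\omega_t^2\le UMH$. By Doob's inequality,
$\sup_{T,y}|\xi_T(y)|\le M^{2/3}$ with probability tending to one. If $T$
is the time just after excursion $I\le UM$ ends, then
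\begin{equation}\label{e:approxflow}
  \sum_{a'}E_I(y,a')-\gamma\sum_zE_I(z)P(z,y)=\xi_T(y).
\end{equation}

Suppose that the probability that $t_{\lfloor UM\rfloor+1}$ exists does
not tend to zero. By the reverse Fatou lemma, there is an outcome
satisfying Lemma~\ref{l:greedy} for which this time exists, and the
martingale bound holds, along a sequence $M\to\infty$. Fix that outcome.
For $u\in[0,U]$, define
\[
  E^M(u)=E_{\lfloor uM\rfloor}/M,\qquad
  b^M(u)=b_{t_{\lfloor uM\rfloor+1}} .
\]
The functions $b^M$ are nonincreasing, and bounded by $K/s$. Each
excursion has total weight at most $H$. By the theorems of Helly and
Arzel\`a--Ascoli, along a subsequence $b^M\to b$ pointwise and $E^M\to E$
uniformly, where $E$ is Lipschitz and nondecreasing.

Let $u\in(0,U)$ be a point of differentiability of $b$ and $E$, and put
$e=E'(u)$. Each excursion visits $x$ exactly once and plays $z^*$ there.
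Together with \eqref{e:approxflow}, this gives $e\in\mathcal E$. We check
the two conditions of Lemma~\ref{l:ode}.

(i) Suppose that $g_{b(u)}(z)>0$. For small $h$ and large $M$, the bonus
vectors between $b^M(u-h)$ and $b^M(u+h)$ are all close to $b(u)$, so the
slack of $z$ is bounded away from zero during the corresponding
excursions. By Lemma~\ref{l:greedy}, $z$ is not played in them. Hence
$e(z)=0$.

(ii) Excursions are disjoint and $\omega_t\le1$, so the counts grow at
least as fast as $E_I$. For $\tilde u>u$ this says that
$1/b^M(\tilde u)-1/b^M(u)\ge E^M(\tilde u)-E^M(u)$. Multiplying out and
passing to the limit, we get
\[
  b_z(u)-b_z(\tilde u)\ge
  b_z(u)\,b_z(\tilde u)\bigl(E_z(\tilde u)-E_z(u)\bigr).
\]
Divide by $\tilde u-u$ and let $\tilde u\downarrow u$.

Lemma~\ref{l:ode} now gives $U\Delta^*\le n\Gamma$, a contradiction. The
bound on the price follows by summing over the suboptimal pairs.
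\eproof

\section{Proof of the lower bound}\label{a:lower}

We keep the coupling of Appendix~\ref{a:upper}. Call a probability vector
$\mu$ on $Z$ \emph{stationary} if
$\sum_z\mu(z)\bigl(f(x(z))-Pf(z)\bigr)=0$ for every $f$. The first lemma
describes the counts on the time scale $M$.

\begin{lem}\label{l:fluid}
In a communicating MDP, every sequence $M\to\infty$ has a subsequence
along which $N_{\lfloor sM\rfloor}/M$ converges, locally uniformly in
$s\ge0$, to a nondecreasing Lipschitz function $\nu(s)$. It satisfies
$\sum_z\nu_z(s)=s$, and $\nu_z(s)>0$ for $s>0$. Put $b(s)=1/\nu(s)$ and
$\Phi(s)=\sum_z\ln\nu_z(s)$. For almost every $s$, the vector
$\mu=\nu'(s)$ is stationary, $g_{b(s)}$ vanishes on its support, and
\begin{equation}\label{e:account}
  \Phi'(s)=\ip{\mu}{b(s)}\ge\ip\mu\Delta+\frac1H\min_yW_{b(s)}(y).
\end{equation}
\end{lem}

\bproof
The subsequence exists by the Arzel\`a--Ascoli theorem. Positivity
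follows from Lemma~\ref{l:counts} and stationarity from (L2). If
$g_{b(s)}(z)>0$, then by Lemma~\ref{l:greedy} the pair $z$ is not played
at times close to $sM$, so $\mu(z)=0$. Finally, averaging \eqref{e:slack}
with respect to $\mu$ gives
$\ip{\mu}{b-\Delta}=(1-\gamma)\sum_z\mu(z)W_b(x(z))$.
\eproof

From now on we consider the MDP of Section~\ref{s:constr}, with $H$
large. The symbols $o(1)$ and $O(\cdot)$ refer to $H\to\infty$ and are
uniform in all other quantities, including the limit $\nu$.

Think of $w>0$ as a charge per time step. For a state $y$ outside the
park, let $C_w(y)$ be the least expected undiscounted cost of reaching the
hub, counting fees and $w$ per step; at the hub, $C_w=0$. Never paying a
toll shows that
\begin{equation}\label{e:Cbound}
  0\le C_w\le(d+2+T_2)w\le2T_2w .
\end{equation}
Let $I_i=[\delta_i,e^{4\lambda}\delta_i]$. These intervals are disjoint.
The next lemma shows that a gadget computes a square root by bisection.

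\begin{lem}\label{l:gadget}
For $w\in I_i$, the state $u_d$ of gadget $i$ has
$C_w(u_d)=(1+o(1))S$, where
\[
  S=\frac{\sqrt{T_1T_2\delta_iw}}{\cosh\lambda}\ \ge\ \lambda w .
\]
\end{lem}

\bproof
The inequality follows from $T_1T_2=\lambda^2e^{6\lambda}$ and
$\delta_i\ge e^{-4\lambda}w$. The agent spends at most $d+2$ steps in the
gadget, so ignoring the charges for these steps changes the cost by at
most $(d+2)w=o(S)$. With them ignored, the booth costs
$\min\{T_2\delta_i,T_2w\}=T_2\delta_i$ and the short queue costs $T_1w$.
Put
\[
  F(\theta)=\frac{e^\theta T_2\delta_i+e^{-\theta}T_1w}{2\cosh\lambda}
  =S\cosh(\theta-\theta^*),\qquad
  \theta^*=\frac12\ln\frac{T_1w}{T_2\delta_i}\in[-\lambda,\lambda].
\]
We claim that for $j<d$ the costs of $u_j$ and $v_j$ are the values of
$F$ at the two ends of an interval of length $2\lambda_j$ that contains
$\theta^*$. For $j=0$ they are $F(\lambda)$ and $F(-\lambda)$. Given such
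an interval at level $j-1$, the choice at $u_j$ selects the end nearer to
$\theta^*$. The cost of $v_j$ is the value of $F$ at the midpoint, since
\[
  F(\theta-\lambda_{j-1})+F(\theta+\lambda_{j-1})
  =2\cosh(\lambda_{j-1})F(\theta).
\]
The point $\theta^*$ lies between the nearer end and the midpoint, which
proves the claim. Hence $u_d$ costs $F(\theta)$ for some $\theta$ with
$|\theta-\theta^*|\le\lambda_{d-1}\le1/\lambda$.
\eproof

Next we define the park bonus at which commuting breaks even when time is
charged at the rate $w$. Writing $u_d^{(i)}$ for the entrance of gadget
$i$, put
\[
  \beta_i(w)=w+\frac{f_i+w+(1-p_i)C_w(u_d^{(i)})}{p_i},\qquad
  \beta(w)=\min_i\beta_i(w).
\]
The function $\beta$ is continuous and strictly increasing.

\begin{lem}\label{l:beta}
Let $w\in I_i$.
\begin{itemize}
\item[(a)] $\beta(w)\le1$, and $\beta(w)=(1+o(1))c_i\sqrt w$ with $c_i>0$
  independent of $w$.
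\item[(b)] Every stationary $\mu$ satisfies
  $\beta(w)\mu(\mathrm{park})-\ip\mu\Delta\le w$.
\item[(c)] If $b\ge0$, and $b\ge\beta(w)$ on all park pairs, then
  $W_b\ge(1-5/\lambda)Hw$ in every state.
\end{itemize}
\end{lem}

\bproof
Since $f_i\le\delta_i\le w$, \eqref{e:Cbound} gives
\begin{equation}\label{e:pbeta}
  p_i\beta_i(w)\le3T_2w\le Hw .
\end{equation}
Also $w\le H\delta_i$, so $\beta_i(w)\le Hw/p_i\le H^{2-2i}\le1$. For
$j>i$ we have $\beta_j(w)\ge w/p_j\ge Hw/p_i$. For $j<i$ we have
$\beta_j(w)\ge\delta_j/p_j=H^{-2j}\ge H^{2-2i}$. Hence
$\beta(w)=\beta_i(w)$. By Lemma~\ref{l:gadget},
$p_i\beta_i(w)=(1+o(1))S$, which proves (a).

Let $h=\beta(w)-w$ in the park and $h=-C_w$ elsewhere. For every pair $z$,
\begin{equation}\label{e:h}
  \beta(w)\mathbf 1\{z\in\mathrm{park}\}-\Delta(z)\le w+h(x(z))-Ph(z).
\end{equation}
In the park this is an equality. For action $j$ at the hub it says that
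$\beta(w)\le\beta_j(w)$. Elsewhere it is the Bellman inequality for
$C_w$. Averaging \eqref{e:h} with respect to $\mu$ proves (b).

For (c), use action $i$ at the hub and cost-minimizing actions elsewhere,
so that \eqref{e:h} is always an equality. Along the resulting trajectory
$y_0,y_1,\dots$ we get
\begin{align*}
  W_b(y_0)&\ge\sum_t\gamma^t\,\mathbb E\bigl[w+h(y_t)-h(y_{t+1})\bigr]\\
  &=Hw+h(y_0)-(1-\gamma)\sum_t\gamma^t\,\mathbb E\,h(y_{t+1}).
\end{align*}
Here $h(y_0)\ge-2T_2w$. The function $h$ is positive only in the park,
which is entered with probability at most $p_i$ at each step. So
$\mathbb E\,h(y_{t+1})\le p_i\beta(w)\le3T_2w$ by \eqref{e:pbeta}. As
$T_2=H/\lambda$, (c) follows.
\eproof

Fix a limit $\nu$ from Lemma~\ref{l:fluid}. By stationarity, all park
states have the same total count. Of the two copies of an action, the one
with the larger count has positive slack, so the counts of the copies
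never separate. Thus all park pairs have the same bonus $B(s)$. It is
continuous and nonincreasing, and $B(1)\ge1$. Let $\Psi(s)$ be the sum of
$\ln\nu_z(s)$ over the $n_0$ pairs outside the park, and write
$v=\mu(\mathrm{park})$ and $\ell=\ip\mu\Delta$. Then, almost everywhere,
\begin{equation}\label{e:split}
  \Phi'=Bv+\Psi',\qquad Bv=-n_1(\ln B)',\qquad\Psi'\ge0 .
\end{equation}
The last lemma shows that the pairs outside the park pay out little
bonus.

\begin{lem}\label{l:others}
The first time $s_1\ge1$ with $B(s_1)=\beta(\delta_m)$ is finite, and
\[
  \Psi(s_1)-\Psi(1)=O\bigl(n_0(m\ln H+\ln n)\bigr).
\]
\end{lem}

\bproof
From any state, the hub can be reached in at most $d+3$ steps with
probability at least $1/H$. From the hub, any given state can be reached
in at most $d+3$ steps with probability at least $1/(nH)$. Since
$\gamma^{2d+6}\ge\frac12$ and all fees are at most $1$, we get
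$W_b\ge\|b\|/(2nH^2)-H$ in every state. By \eqref{e:account},
\[
  \Phi'(s)\ge c\|b(s)\|-1,\qquad c=1/(2nH^3).
\]

We claim that $\|b(1)\|\le16n^2/c^2$. We may assume $\|b(1)\|\ge2/c$, so
that $\Phi'\ge c\|b\|/2$ on $(0,1]$. The geometric mean $G=e^{\Phi/n}$ of
the counts then satisfies $G'\ge cG\|b\|/(2n)$. Since $G\|b\|\ge1$, we
have $G(\frac12)\ge c/(4n)$. Integrating over $[\frac12,1]$ gives
$1\ge G(1)\ge c^2\|b(1)\|/(16n^2)$, as claimed. In particular,
$\ln\|b(1)\|=O(\ln H+\ln n)$.

As long as $B(s)\ge\beta(\delta_m)$, Lemma~\ref{l:beta}(c) and
\eqref{e:account} give $\Phi'\ge\delta_m/2$. For such $s\ge1$,
\[
  \tfrac12(s-1)H^{-3m}\le\Phi(s)-\Phi(1)\le n\ln\bigl(s\|b(1)\|\bigr).
\]
Hence $s_1$ is finite and $\ln s_1=O(m\ln H+\ln n)$. Finally,
$\Psi(s_1)-\Psi(1)\le n_0\ln(s_1\|b(1)\|)$.
\eproof

\noindent\textit{Proof of Theorem~\ref{t:lower}. }
Fix $\sigma\in(0,1)$; from here on the error terms may depend on
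$\sigma$. Let $J_i$ be the set of times $s\in[1,s_1]$ at which
$B(s)=\beta(w)$ for some $w\in[\delta_i/\sigma^2,e^{4\lambda}\delta_i]$.
The sets $J_i$ are disjoint intervals. We have $B(1)\ge1$ and
$B(s_1)=\beta(\delta_m)$, so by Lemma~\ref{l:beta}(a) the function $B$
crosses each of these ranges completely, and $\ln B$ falls by
$2\lambda+\ln\sigma+o(1)$ on $J_i$.

For almost every $s\in J_i$, \eqref{e:account}, \eqref{e:split} and
Lemma~\ref{l:beta}(c) give
\[
  (1-5/\lambda)\,w\le Bv+\Psi'-\ell .
\]
Lemma~\ref{l:beta}(a) and (b), applied at $\sigma^2w\in I_i$, give
\[
  (\sigma-o(1))\,Bv-\ell\le\sigma^2w .
\]
Put $R=\sigma^2/(1-5/\lambda)$, which is less than $1$ for large $H$.
Eliminating $w$, we obtain
$(1-R)\ell\ge(\sigma-R-o(1))Bv-R\Psi'$, and therefore
\[
  \ell\ge\Bigl(\frac\sigma{1+\sigma}-o(1)\Bigr)Bv-\frac{\Psi'}{1-R}.
\]
Integrate over $J_1,\dots,J_m$, using \eqref{e:split},
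Lemma~\ref{l:others} and $2\lambda\sim\frac12\ln H$:
\[
  \ip{\nu(s_1)}{\Delta}\ge
  \Bigl(\frac\sigma{2(1+\sigma)}-o(1)\Bigr)mn_1\ln H
  -O\bigl(n_0(m\ln H+\ln n)\bigr).
\]
Recall that $n_0=O(m\ln\ln H)$. If $n\ge Cm\ln\ln H$, then $n_0=O(n/C)$,
and also $n_0\ln n=o(mn\ln H)$. Choose $\sigma$ close to $1$, and then $C$
large. For $H\ge C$ the right side is at least
$(\frac14-\frac\epsilon2)mn\ln H$.

Along the subsequence that defines $\nu$, we have
$\liminf L/M\ge\ip{\nu(s_1)}{\Delta}$. Every sequence $M\to\infty$ has
such a subsequence, so almost surely
$\liminf_{M\to\infty}L/M\ge(\frac14-\frac\epsilon2)mn\ln H$. This implies
the theorem.
\eproof

\end{document}
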